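# A Short Proof of the Generalized Critical Value Theorems for Real Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a polynomial mapping into $\mathbb{R}^m$ from an equidimensional real algebraic set $V$, which may be singular and unbounded. Wang, Yang and Zhi showed that the generalized critical values of $f$ on the smooth part of $V$ form a closed semi-algebraic set of dimension less than $m$, and described this set by Jacobian minors. For $m=1$ they showed that a finite infimum of $f$ is either such a value or a limit of values at singular points. We give short proofs of these results, correcting one convention on zero denominators in the description by minors. The dimension bound follows from a single use of the chain rule, for a derivation of the field $\mathbb{R}$ acting on the coefficients of Puiseux series.

**Keywords** Polynomial optimization, generalized critical value, Sard theorem, derivation, Puiseux series.

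## 1 Introduction

Let $V\subset\mathbb{R}^n$ be a real algebraic set and $f$ a polynomial. One way to find
$$f^*=\inf_{x\in V}f(x)$$
is to compute a finite set of candidates and then test them. Critical values are not enough, because the infimum may be unattained or attained at a singular point. Generalized critical values were used for $V=\mathbb{R}^n$ by Hà and Phạm [1] and by Safey El Din [2]. Greuet and Safey El Din [3] treated varieties satisfying regularity assumptions, and Wang, Yang and Zhi [4] removed those assumptions. Our aim is to simplify the proofs of the theorems in the section "Main Results" of [4].

We first fix the notation. Let $V$ be equidimensional of dimension $d$, let $g_1,\dots,g_s$ generate its vanishing ideal $\mathbf{I}(V)\subset\mathbb{R}[X_1,\dots,X_n]$, and let $J(x)$ be their Jacobian matrix. Put $r=n-d$ and
$$M=\mathrm{Reg}(V)=\{x\in V\mid \operatorname{rank}J(x)=r\},\qquad \mathrm{Sing}(V)=V\setminus M.$$
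Then $M$ is an analytic manifold with $T_xM=\ker J(x)$, and $\mathrm{Sing}(V)$ is an algebraic set of dimension less than $d$ [5, Section 3.3]. All norms are Euclidean. For a linear mapping $A:\mathbb{R}^n\to\mathbb{R}^m$ and a subspace $H\subset\mathbb{R}^n$, Rabier's function [6] is
$$\nu(A,H)=\min_{\|\lambda\|=1}\|(A|_H)^*\lambda\|.$$
For a polynomial mapping $f:V\to\mathbb{R}^m$ and $x\in M$, write $\nu(x)=\nu(df(x),T_xM)$. With $(x_l)$ ranging over sequences in $M$, define
$$\begin{aligned}
K_0(f,M)&=\{f(x)\mid x\in M,\ \nu(x)=0\},\\
K_1(f,M)&=\{y\mid \exists (x_l),\ x_l\to z\in \mathrm{Sing}(V),\ f(x_l)\to y,\ \nu(x_l)\to0\},\\
K_\infty(f,M)&=\{y\mid \exists (x_l),\ \|x_l\|\to\infty,\ f(x_l)\to y,\ \|x_l\|\nu(x_l)\to0\}.
\end{aligned}$$
Their union $K(f,M)$ is the set of *generalized critical values*.

The central result is the Sard theorem $\dim K(f,M)<m$. Such theorems were proved by Kurdyka, Orro and Simon [7] for semi-algebraic mappings, by Jelonek and Kurdyka [8] for smooth affine varieties, and by Ioffe [9] for set-valued mappings. The proof in [4] uses curve selection and the Łojasiewicz inequality to lift the problem to smooth varieties, and then quotes the theorem of [8]. The shortest independent proof we know that covers $K_1$ is due to Valette and Valette [10]. It develops a theory of thin sets over real closed fields, uses L-regular cell decompositions and an induction on $m$, and treats $K_1$ and $K_\infty$ separately.

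Our proof of the bound uses no earlier Sard theorem, not even the classical one. It needs no cell decomposition, induction or metric estimate, and it treats $K_0$, $K_1$ and $K_\infty$ together. It rests on three textbook facts, stated in Section 2.

**Main contributions.** For $V$ equidimensional and $f:V\to\mathbb{R}^m$ polynomial, we prove the following.

- The coordinates of each point of $K(f,M)$ are algebraically dependent over the field generated by the coefficients of $f,g_1,\dots,g_s$ (Theorem 3.1). It follows that $K(f,M)$, which is closed and semi-algebraic, has dimension less than $m$ (Corollary 3.3). This gives [4, Theorem 3.5 and Corollary 3.8].
- The set $K(f,M)$ is described by Jacobian minors (Theorem 3.6). This is [4, Theorem 3.7], with the necessary correction explained in Remark 2.2.
- If $m=1$ and $V\neq\emptyset$, then $f^*>-\infty$ if and only if $f^*\in K_0(f,M)\cup K_\infty(f,M)\cup \mathrm{cl}(f(\mathrm{Sing}(V)))$ (Theorem 3.8). This is [4, Theorem 3.10], proved without Rabier's fibration theorem.

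Several ingredients come from earlier work. Derivations are the classical tool for showing that ordinary critical values are algebraic, and coefficientwise derivations of series are standard in differential algebra. Puiseux series are used in [10], and the coefficients of arcs reaching generalized critical values are studied in [11]. We have not seen derivations of the coefficient field used to prove this Sard theorem. Lemma 3.5 is due to Jelonek [12], and we include a direct proof. Lemma 3.7 is an elementary substitute for Ekeland's principle [13], and we claim no novelty for its penalty argument.

**Outline of the paper.** Section 2 collects the background, and Section 3 contains the main proofs. Sections 4 and 5 deduce the optimization method for arbitrary real algebraic sets and for basic closed semi-algebraic sets. We do not revisit the degree bound [4, Theorem 4.6].

## 2 Preliminaries

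For $\lambda\in\mathbb{R}^m$ and $\mu\in\mathbb{R}^s$, put
$$w=w(x,\lambda,\mu)=\sum_{i=1}^m\lambda_i\nabla f_i(x)+\sum_{j=1}^s\mu_j\nabla g_j(x).\tag{1}$$
At $x\in M$ the vectors $\nabla g_j(x)$ span the normal space. Hence
$$\nu(x)=\min\{\|w(x,\lambda,\mu)\|\mid \|\lambda\|=1,\ \mu\in\mathbb{R}^s\}.\tag{2}$$
The function $\nu$ is continuous on $M$, since the orthogonal projection onto $T_xM$ depends continuously on $x$. The three parts of $K(f,M)$ have the following well-known common description (cf. [10, Definition 3.2]).

**Lemma 2.1** *A point $y$ lies in $K(f,M)$ if and only if there is a sequence $(x_l)$ in $M$ with $f(x_l)\to y$ and $(1+\|x_l\|)\nu(x_l)\to0$.*

*Proof* Each of the three definitions supplies such a sequence. Conversely, since $V$ is closed, such a sequence has a subsequence tending to a point of $M$, to a point of $\mathrm{Sing}(V)$, or to infinity. Then $y$ lies in $K_0$, $K_1$ or $K_\infty$, respectively. ∎

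Let $\mathcal{P}=\bigcup_{N\ge1}\mathbb{R}((t^{1/N}))$ be the field of formal Puiseux series, ordered by the sign of the lowest nonzero coefficient. Write $\operatorname{ord}a$ for the least exponent occurring in $a$, with $\operatorname{ord}0=\infty$. We use the following facts.

**(F1)** (Newton–Puiseux [14, Chapter 2]) The field $\mathcal{P}$ is real closed.

**(F2)** (Tarski–Seidenberg [5, Chapters 2 and 5]) A first-order formula in the language of ordered fields, with real parameters, defines a semi-algebraic set. A sentence of this kind that holds in $\mathbb{R}$ holds in every real closed extension of $\mathbb{R}$.

**(F3)** (Extension of derivations [15, Chapter VIII, §5]) Let $y_1,\dots,y_m\in\mathbb{R}$ be algebraically independent over a subfield $\mathbb{F}$. Then there is a derivation $\delta:\mathbb{R}\to\mathbb{R}$ that vanishes on $\mathbb{F}$ and satisfies $\delta y_1=1$ and $\delta y_i=0$ for $i>1$.

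Here a derivation is an additive mapping satisfying the Leibniz rule. To obtain (F3), complete $y_1,\dots,y_m$ to a transcendence basis of $\mathbb{R}$ over $\mathbb{F}$, take $\partial/\partial y_1$, and extend it to the algebraic extension $\mathbb{R}$.

The rest of this section is needed only for Lemma 3.5 and Theorem 3.6. Let $B$ be the Jacobian matrix of $r$ elements of $\mathbf{I}(V)$, and suppose that $B$ has rank $r$ on a dense subset $U$ of $M$. Such a choice always exists. Indeed, $r$ generic linear combinations of the $g_j$ have independent gradients at a chosen point of each of the finitely many connected components of $M$, and hence on a dense set by analyticity. Put
$$C(x)=\begin{pmatrix}df(x)\\ B(x)\end{pmatrix},\qquad x\in U.$$
For a set $I$ of $m+r$ columns, let $C_I$ be the corresponding square submatrix and let $\Delta_I=\det C_I$. For $1\le k\le m$ and $j\in I$, let $\Delta_{I(k,j)}$ be the minor of $C_I$ without row $k$ and column $j$. Define
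$$W_{I(k,j)}(x)=\Delta_I(x)/\Delta_{I(k,j)}(x).$$
We give this quotient the value $0$ where $\Delta_I(x)=0$, and leave it undefined where only the denominator vanishes. A choice $\sigma=(k_I,j_I)_I$ of one pair for each $I$ gives a mapping
$$\Phi_\sigma(x)=\Big(f(x),\ \big(W_{I(k_I,j_I)}(x),\ x\,W_{I(k_I,j_I)}(x)\big)_I\Big)$$
on the part of $U$ where these quotients are defined. Let $\Gamma(\sigma)$ be the Euclidean closure of its image.

**Remark 2.2** In [4] a quotient is set to zero whenever its denominator vanishes identically. When the numerator is nonzero, this creates false values. For example, take $V=\{X_2=0\}\subset\mathbb{R}^2$ and $f=X_1$. Then $C$ is the identity matrix and $K(f,M)=\emptyset$, but the quotient $1/0$ would contribute the value $0$. Our convention discards such quotients. Apart from this, for irreducible $V$ and dominant $f$, we recover the sets $\Gamma(k,j)$ of [4] by removing from $U$ the zeros of all minors that do not vanish identically on $V$.

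## 3 Main Results

We first prove the algebraic statement behind the Sard theorem. We then deduce the properties of $K(f,M)$ and turn to the infimum.

### 3.1 Algebraic Dependence

The following theorem makes no assumption on the zero set of $g=(g_1,\dots,g_s)$.

**Theorem 3.1** *Let $f_1,\dots,f_m,g_1,\dots,g_s$ be polynomials with coefficients in a subfield $\mathbb{F}\subset\mathbb{R}$, and let $y\in\mathbb{R}^m$. Suppose that for every $\varepsilon>0$ there are $x\in\mathbb{R}^n$, $\lambda\in\mathbb{R}^m$ and $\mu\in\mathbb{R}^s$ such that, with $w$ as in* (1),
$$g(x)=0,\qquad \|\lambda\|=1,\qquad \|f(x)-y\|<\varepsilon,\qquad |x_kw_k|<\varepsilon\quad(1\le k\le n).\tag{3}$$
*Then $y_1,\dots,y_m$ are algebraically dependent over $\mathbb{F}$.*

*Proof* The hypothesis is a first-order sentence, so it holds in $\mathcal{P}$ by (F1) and (F2). Take $\varepsilon=t$. We obtain $x,\lambda,\mu$ with entries in $\mathcal{P}$ such that
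$$g(x)=0,\qquad \sum_i\lambda_i^2=1,\qquad \operatorname{ord}(f_i(x)-y_i)>0,\qquad \operatorname{ord}(x_kw_k)>0.$$
The second condition shows that all $\lambda_i$ have order at least $0$ and that one of them, say $\lambda_1$, has a nonzero constant term.

Suppose that $y_1,\dots,y_m$ are algebraically independent over $\mathbb{F}$. Take $\delta$ from (F3) and let it act on coefficients:
$$\delta\Big(\sum_q a_qt^q\Big)=\sum_q(\delta a_q)\,t^q.$$
Each coefficient of a product of series is a finite sum of products, so this is a derivation of $\mathcal{P}$. It vanishes on $\mathbb{F}$, and it creates no new exponents, so $\operatorname{ord}\delta a\ge\operatorname{ord}a$.

For a polynomial $h$ over $\mathbb{F}$, the chain rule gives $\delta(h(x))=\sum_k\frac{\partial h}{\partial X_k}(x)\,\delta x_k$. Apply this to the $f_i$ and $g_j$. Since $\delta(g_j(x))=\delta 0=0$, we get
$$\sum_{i=1}^m\lambda_i\,\delta(f_i(x))=\sum_{k=1}^n w_k\,\delta x_k.\tag{4}$$
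The right side has positive order, because $\operatorname{ord}(w_k\,\delta x_k)\ge\operatorname{ord}(w_kx_k)>0$. On the left, $\delta(f_i(x))$ equals $\delta y_i$ plus terms of positive order. So the left side has the same constant term as $\lambda_1$, which is nonzero. This is a contradiction. ∎

**Remark 3.2** Theorem 3.1 also holds with $\mathbb{C}$ in place of $\mathbb{R}$. Writing (3) in real and imaginary parts and applying (F2) gives a solution in the field $\mathcal{P}[\sqrt{-1}]$ of complex Puiseux series, with $\sum_i|\lambda_i|^2=1$. Fact (F3) holds for $\mathbb{C}$, and the rest of the proof is unchanged.

### 3.2 Properties of $K(f,M)$

In this subsection $V$ is equidimensional and $f:V\to\mathbb{R}^m$ is a polynomial mapping.

**Corollary 3.3** *The set $K(f,M)$ is closed and semi-algebraic, has Lebesgue measure zero, and has dimension less than $m$. Its subsets $K_0(f,M)$, $K_1(f,M)$ and $K_\infty(f,M)$ are also semi-algebraic. For $m=1$ all these sets are finite.*

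*Proof* By (2), all four sets are defined by first-order formulas, so they are semi-algebraic. By Lemma 2.1, $y\in K(f,M)$ exactly when $(y,0)$ lies in the closure of
$$\{(f(x),(1+\|x\|)\nu(x))\mid x\in M\}.$$
Thus $K(f,M)$ is closed.

Let $\mathbb{F}$ be the countable field generated by the coefficients of $f$ and $g$. Since $|x_kw_k|\le\|x\|\,\|w\|$, Lemma 2.1 and (2) show that every $y\in K(f,M)$ satisfies the hypothesis of Theorem 3.1. So $K(f,M)$ is covered by the zero sets of the countably many nonzero polynomials in $\mathbb{F}[Y_1,\dots,Y_m]$, and it has measure zero. A semi-algebraic subset of $\mathbb{R}^m$ with empty interior has dimension less than $m$. ∎

**Remark 3.4** The more general statement [10, Theorem 3.3] also follows. Let $h:X\to\mathbb{R}^m$ be a $C^1$ semi-algebraic mapping on a $C^1$ submanifold $X\subset\mathbb{R}^n$, and define its generalized critical values as in Lemma 2.1.

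The graph $G$ of $h$ is a finite union of sets $N$, each open in the nonsingular part of an irreducible algebraic set. To see this, remove from $G$ its interior in the nonsingular part of each top-dimensional component of its Zariski closure, and repeat with the remainder, which has smaller dimension.

Let $\pi(x,y)=y$. At $z=(x,h(x))\in N$, every tangent vector to $N$ has the form $(u,dh(x)u)$ and has norm at least $\|u\|$. Hence $\nu(\pi,T_zN)\le\nu(dh(x),T_xX)$. Also $1+\|z\|=O(1+\|x\|)$ as long as $h(x)$ stays bounded. So each generalized critical value of $h$ is a generalized critical value of $\pi$ on one of finitely many algebraic sets, and Corollary 3.3 applies.

We now turn to the minors. For $x\in U$, put
$$\gamma(x)=\max_I\ \min_{k,j}|W_{I(k,j)}(x)|.$$
The minimum is over the quotients defined at $x$, and an empty maximum is $0$. This is the function called $g'$ in [4, 12].

**Lemma 3.5** *For $x\in U$ we have $\nu(x)/n\le\gamma(x)\le n\,\nu(x)$.*

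*Proof* Let $A$ be the restriction of $df(x)$ to $T_xM=\ker B(x)$. If $A$ is not surjective, then $\operatorname{rank}C<m+r$ and $\nu=\gamma=0$.

Otherwise $\nu$ is the least singular value of $A$, so $1/\nu$ is the least operator norm of a right inverse of $A$. The right inverses are the $n\times m$ matrices $R$ with $CR=E$, where $E$ consists of the first $m$ columns of the identity matrix of size $m+r$.

When $\Delta_I\ne0$, let $\rho_I$ be the largest absolute value of an entry of $C_I^{-1}E$. These entries are $\pm\Delta_{I(k,j)}/\Delta_I$, so $\gamma=\max_{\Delta_I\neq0}1/\rho_I$. Padding $C_I^{-1}E$ with zero rows gives a right inverse of norm at most $n\rho_I$. Hence $1/\nu\le n\rho_I$ for all such $I$, that is, $\gamma\le n\nu$.

Now choose $I$ with $|\Delta_I|$ maximal. By Cramer's rule, the entries of $C_I^{-1}C$ have absolute value at most $1$. For a right inverse $R$ of norm $1/\nu$, the identity $C_I^{-1}E=(C_I^{-1}C)R$ gives $\rho_I\le n/\nu$. Hence $\gamma\ge\nu/n$. ∎

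**Theorem 3.6** *With the conventions of Section 2,*
$$K(f,M)=\bigcup_\sigma\{y\in\mathbb{R}^m\mid (y,0)\in\Gamma(\sigma)\}.$$

*Proof* Since $f$ and $\nu$ are continuous and $U$ is dense, the sequence in Lemma 2.1 may be taken in $U$. By Lemma 3.5, $y\in K(f,M)$ if and only if some sequence in $U$ satisfies
$$f(x_l)\to y,\qquad (1+\|x_l\|)\gamma(x_l)\to0.\tag{5}$$
If $\Phi_\sigma(x_l)\to(y,0)$, then (5) holds by the definition of $\gamma$. Conversely, assume (5). There are only finitely many choices $\sigma$, so one of them attains all the minima in $\gamma(x_l)$ for infinitely many $l$. Along that subsequence, $\Phi_\sigma(x_l)\to(y,0)$. ∎

### 3.3 Application to Polynomial Optimization Problems

From now on $m=1$.

**Lemma 3.7** *Let $S\subset\mathbb{R}^n$ be nonempty and closed, and let $f$ be a polynomial bounded below on $S$. There is a sequence $(x_l)$ in $S$ with $f(x_l)\to\inf_Sf$ such that*
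$$(1+\|x_l\|)\,\nu(df(x_l),T_{x_l}N)\le 4/l$$
*for every submanifold $N$ of $\mathbb{R}^n$ with $x_l\in N\subset S$.*

*Proof* The function $F_l(x)=f(x)+\frac1l\log(1+\|x\|^2)$ has compact sublevel sets in $S$, so it attains its minimum on $S$ at some point $x_l$. For every $z\in S$,
$$f(x_l)\le F_l(x_l)\le F_l(z),\qquad F_l(z)\to f(z).$$
Hence $f(x_l)\to\inf_Sf$. If $x_l\in N\subset S$, then $dF_l(x_l)$ vanishes on $T_{x_l}N$. Therefore
$$(1+\|x_l\|)\,\nu(df(x_l),T_{x_l}N)\le\frac{2\|x_l\|(1+\|x_l\|)}{l(1+\|x_l\|^2)}\le\frac4l.\qquad ∎$$

**Theorem 3.8** *Let $V$ be a nonempty equidimensional real algebraic set, $M=\mathrm{Reg}(V)$, and $f$ a polynomial. Then $f^*=\inf_Vf>-\infty$ if and only if*
$$f^*\in K_0(f,M)\cup K_\infty(f,M)\cup\mathrm{cl}(f(\mathrm{Sing}(V))).$$

*Proof* The displayed set consists of real numbers, which gives one direction. Suppose $f^*>-\infty$, and apply Lemma 3.7 with $S=V$. If infinitely many $x_l$ are singular, then $f^*\in\mathrm{cl}(f(\mathrm{Sing}(V)))$. Otherwise take $N=M$, and Lemma 2.1 gives $f^*\in K(f,M)$. Finally, $K_1(f,M)\subset f(\mathrm{Sing}(V))$ by the continuity of $f$. ∎

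## 4 The Algorithm

Now let $V$ be an arbitrary real algebraic set. Following [4], we form a family $\mathcal{M}(V)$ of manifolds. For each equidimensional component $V'$ of $V$, put $\mathrm{Reg}(V')$ in the family and repeat the construction with $\mathrm{Sing}(V')$. The dimension drops at each step, so the family is finite, and its union is $V$.

**Theorem 4.1** *For every polynomial $f$, the set $\bigcup_{N\in\mathcal{M}(V)}K(f,N)$ is finite. It contains $f^*$ whenever $f^*$ is a real number.*

*Proof* Finiteness follows from Corollary 3.3. Infinitely many of the points $x_l$ of Lemma 3.7 lie in a single $N\in\mathcal{M}(V)$, and then $f^*\in K(f,N)$ by Lemma 2.1. ∎

For rational input this gives the following version of the method of [4]. As there, we take as given the subroutines for vanishing ideals, equidimensional decomposition, elimination and real emptiness testing, here over the real algebraic numbers. We use multipliers instead of minors in the elimination step. Other elimination algorithms for smooth varieties appear in [8, 16].

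1. If $V$ is empty, return $+\infty$.
2. For each $N=\mathrm{Reg}(V')\in\mathcal{M}(V)$, take generators $g$ of $\mathbf{I}(V')$ and put $w=\nabla f+\sum_j\mu_j\nabla g_j$. Compute the Zariski closure $Z\subset\mathbb{C}^{1+n}$ of
$$\{(f(x),x_1w_1,\dots,x_nw_n)\mid x\in\mathbb{C}^n,\ g(x)=0,\ \mu\in\mathbb{C}^s\},$$
and set $E_N=\{y\in\mathbb{C}\mid(y,0)\in Z\}$.
3. List the real points of $\bigcup_NE_N$ as $a_1<\dots<a_p$, and choose rational numbers $b_0<a_1<b_1<\dots<a_p<b_p$.
4. Find the least $j$ for which $\{(x,u)\in V\times\mathbb{R}\mid u^2(b_j-f(x))=1\}$ is nonempty. Return $-\infty$ if $j=0$. Otherwise return $a_j$ with the isolating interval $(b_{j-1},b_j)$.

We check that this is correct. The Zariski and Euclidean closures of a complex constructible set agree [17, Chapter I, §10]. So Remark 3.2 shows that $E_N$ consists of algebraic numbers. Being also Zariski closed in $\mathbb{C}$, it is finite. It contains $K(f,N)$ by Lemma 2.1 and (2), since for $m=1$ we may take $\lambda=1$. By Theorem 4.1, $f^*$ is therefore $-\infty$ or one of the $a_j$. The set in Step 4 is nonempty exactly when $f^*<b_j$, so the output is $f^*$.

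## 5 Generalizations to Semi-Algebraic Cases

Let $S=\{x\in\mathbb{R}^n\mid h_1(x)\ge0,\dots,h_q(x)\ge0\}$, where the $h_j$ are polynomials. For $\Lambda\subset\{1,\dots,q\}$, let $V_\Lambda$ be the common real zero set of the $h_j$ with $j\in\Lambda$, and put $V_\emptyset=\mathbb{R}^n$. The same minimizing sequence gives [4, Theorem 5.1].

**Theorem 5.1** *If $S$ is nonempty and the polynomial $f$ is bounded below on $S$, then $\inf_Sf$ belongs to the finite set*
$$\bigcup_\Lambda\ \bigcup_{N\in\mathcal{M}(V_\Lambda)}K(f,N).$$

*Proof* The set is finite by Corollary 3.3. Take $(x_l)$ from Lemma 3.7. Along a subsequence, $\Lambda=\{j\mid h_j(x_l)=0\}$ is constant and all $x_l$ lie in one $N\in\mathcal{M}(V_\Lambda)$. The set $N\cap\{h_j>0\text{ for all }j\notin\Lambda\}$ is open in $N$, contains these points, and lies in $S$. Lemmas 3.7 and 2.1 now give $\inf_Sf\in K(f,N)$. ∎
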